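# MAP estimation with annealed denoisers: a short convergence proof by invariant neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoisers applied at decreasing noise levels can be used to compute Maximum a Posteriori (MAP) estimates. Lagier, Tosel, Gagneux, Massias and Martin recently proved this for their algorithm GAMMA and log-concave priors. Their proof tracks the minimizers of a family of smoothed objectives, and controls the speed of this path through a third-derivative estimate for the heat flow. We give a proof that never considers these minimizers. Every tubular neighborhood of the target set is eventually mapped into itself by the update, and since the update is a contraction, the distance from the iterates to that neighborhood vanishes. Beyond calculus, the argument uses only the stability of log-concavity under convolution. It also removes two of the three conditions on the schedules and the assumption on the third derivative of the log-prior.

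## 1 Introduction

Recovering an image $x\in\mathbb R^d$ from a noisy and incomplete observation requires prior information. Given a data-fidelity term $f$, a prior density $p$ and a weight $\tau>0$, the MAP estimates are the minimizers of

$$F:=f-\tau\log p. \tag{MAP}$$

In imaging, $p$ cannot be evaluated, but its minimum mean square error (MMSE) denoisers can be learned. Pesme et al. (2025) showed that these denoisers, used at vanishing noise levels, solve (MAP) when $f=\frac12\|\cdot-y\|^2$. Lagier et al. (2026) treated general smooth convex $f$ by adding a vanishing Tikhonov term. They call the resulting method Generalized Annealed MMSE Averaging (GAMMA), and their main result (Theorem 7 of their paper) establishes its convergence.

Both analyses view an iteration as a gradient step on a smoothed objective and compare the iterate with the minimizer of that objective. This minimizer moves, and much of the work goes into bounding its speed. The schedules must then vary slowly enough for the iterates to keep up.

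We compare the iterates with a fixed compact set instead. This has three consequences.

- The convergence theorem for GAMMA gets a self-contained proof of about one page (Theorem 5, proved in Appendix A).
- Its hypotheses become weaker. The schedules need not be monotone or slowly varying, and the log-prior need only be $C^2$.
- The same argument covers the renoised and stochastic variants of GAMMA (Theorem 7, proved in Appendix B).

## 2 The algorithm: GAMMA

### 2.1 Problem & Background

Let $X\sim p$ and $\varepsilon\sim\mathcal N(0,\mathrm{Id})$ be independent. For $\sigma>0$, the density of $X+\sigma\varepsilon$ is the smooth positive function $p_\sigma(x)=\mathbb E[p(x+\sigma\varepsilon)]$. The MMSE denoiser is $\mathrm{MMSE}_\sigma(x):=\mathbb E[X\mid X+\sigma\varepsilon=x]$. Differentiating the Gaussian kernel under the integral sign, once and then twice, gives Tweedie's formulas (Efron, 2011):

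$$\mathrm{MMSE}_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x), \tag{1}$$

$$-\nabla^2\log p_\sigma(x)=\sigma^{-2}\,\mathrm{Id}-\sigma^{-4}\,\mathrm{Cov}(X\mid X+\sigma\varepsilon=x). \tag{2}$$

### 2.2 Method formulation

Fix a reference point $u\in\mathbb R^d$ and set $q(x):=\frac12\|x-u\|^2$. Throughout the paper, the noise levels $\sigma_k$ and the regularization weights $\lambda_k$ are **positive and tend to $0$**, and

$$\alpha_k:=\frac{\sigma_k^2}{\sigma_k^2+\tau}.$$

> **GAMMA** (Lagier et al., 2026). From any $x_0\in\mathbb R^d$, iterate $x_{k+1}=T_k(x_k)$, where
> $$T_k(x):=\alpha_k\big(x-\nabla f(x)-\lambda_k(x-u)\big)+(1-\alpha_k)\,\mathrm{MMSE}_{\sigma_k}(x). \tag{3}$$

As its authors observe, (1) and the identity $(1-\alpha_k)\sigma_k^2=\alpha_k\tau$ make this update a gradient step:

$$T_k=\mathrm{Id}-\alpha_k\nabla F_k,\qquad F_k:=f+\lambda_kq-\tau\log p_{\sigma_k}. \tag{4}$$

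They also define two variants, which change the term $\mathrm{MMSE}_{\sigma_k}(x)$ in (3).

- **Renoised-GAMMA** uses $\mathbb E[\mathrm{MMSE}_{\sigma_k}(x+\sigma_k\varepsilon)]$.
- **Stochastic-GAMMA** uses $\mathrm{MMSE}_{\sigma_k}(x+\nu_k\varepsilon_k)$, with $\nu_k\ge0$ and independent $\varepsilon_k\sim\mathcal N(0,\mathrm{Id})$.

## 3 Related works

**Link with previous analyses.** The only earlier convergence proof for GAMMA that we know of is that of Lagier et al. (2026), which builds on Pesme et al. (2025). We keep their starting point, namely the reformulation (4), the coercivity of $F$ and the Hessian bounds. Lemmas 1 and 2 below reprove the last two facts and are not new. The remaining ingredients compare as follows.

| Ingredient of the original proof | In this paper |
|---|---|
| Coercivity of $-\log p_\sigma$, uniformly in $\sigma$ | Not needed |
| Third-order expansion of $p_\sigma$ with a dominated remainder | One second-order Taylor inequality (Lemma 3) |
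| Boundedness and limit of the smoothed minimizers (their Proposition 5) | A limit argument on a fixed compact set (Proposition 4) |
| Speed of these minimizers, from the implicit function theorem, the heat equation and matrix norm estimates (their Proposition 6) | Not needed |
| Uniform bound on $\nabla^3\log p_\sigma$, which Pesme et al. derive from a parabolic inequality | Not needed |
| Lemma of Xu (2002) on perturbed contractions | $\prod_k(1-\alpha_k\lambda_k)=0$ |

Other recent analyses of annealing concern different regimes. Hurault (2026) proves asymptotic stationarity without convexity when the noise level decreases to a positive floor. Park et al. (2026) let it vanish in stages, with the iterates approaching the critical set at each stage.

**Optimization perspective.** For a fixed convex objective, it is known that a vanishing regularization need not vary slowly in order to select a minimizer. See Cominetti et al. (2008) for subgradient flows, Cabot (2005) for proximal steps and Solodov (2007) for gradient steps.

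Proposition 4 borrows two classical ideas. The first is that a short gradient step can move away from a solution only if it starts at a nearly optimal point. This is familiar from the discrete-time works just cited and from the subgradient method (Shor, 1985). The second is viscosity selection (Attouch, 1996): one passes to the limit in an inequality, then divides by the regularization weight and passes to the limit again. Lagier et al. apply it to the smoothed minimizers.

Our simplification comes from applying these ideas to the points of a fixed compact neighborhood rather than to the iterates, and then using the contraction. All approximation estimates are therefore local, and no prior bound on the iterates is required.

## 4 Convergence Results

### 4.1 Assumptions on the problem

The following assumptions are in force in all statements.

**H1.** The data-fidelity $f$ is convex, bounded from below and $C^2$, with $L_f$-Lipschitz gradient.

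**H2.** The probability density $p$ is positive on $\mathbb R^d$, and $-\log p$ is convex and $C^2$.

**Discussion on the assumptions.** H1 is the assumption of Lagier et al. H2 is weaker than theirs, which also requires $\log p$ to have a bounded third derivative.

**Lemma 1.** *The density $p$ is bounded, and $S:=\operatorname{Argmin}F$ is nonempty, convex and compact.*

Hence $q$ has a unique minimizer on $S$, namely $x^\dagger:=\operatorname{Proj}_S(u)$. We need one global and one local property of the objectives $F_k$.

**Lemma 2** (Contraction). *Each $F_k$ is convex, and $T_k$ is $(1-\alpha_k\lambda_k)$-Lipschitz on $\mathbb R^d$ for all large $k$.*

**Lemma 3** (Local estimates). *As $k\to\infty$, uniformly on each compact set,*

$$F_k=F+\lambda_kq+O(\sigma_k^2)\qquad\text{and}\qquad\nabla F_k=O(1).$$

These lemmas are proved in Appendix A.1.

### 4.2 On the neighborhoods of the minimizers of $F$

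The next proposition, proved in Appendix A.2, replaces the whole study of the path of minimizers.

**Proposition 4** (Invariant neighborhoods). *Suppose that either*

*(a) $C=S$, or*

*(b) $C=\{x^\dagger\}$ and $\sigma_k^2/\lambda_k\to0$.*

*Let $r>0$ and $N:=\{x:\operatorname{dist}(x,C)\le r\}$. Then $T_k(N)\subset N$ for all large $k$.*

### 4.3 Convergence of the method

**Theorem 5** (Convergence of GAMMA). *Assume H1 and H2. Let $(\sigma_k)$ and $(\lambda_k)$ be positive sequences tending to $0$, with*

$$\sum_{k\ge0}\sigma_k^2\lambda_k=+\infty.$$

*Then, for every $x_0\in\mathbb R^d$, the GAMMA iterates $(x_k)$ are bounded and all their cluster points minimize $F$. If moreover $\sigma_k^2/\lambda_k\to0$, then*

$$x_k\longrightarrow x^\dagger=\operatorname{Proj}_{\operatorname{Argmin}F}(u).$$

**Sketch of proof.** A contraction that maps $N$ into itself also contracts the distance to $N$. Thus $\operatorname{dist}(x_k,N)$ eventually shrinks by a factor $1-\alpha_k\lambda_k$ at each step, and tends to $0$. The radius of $N$ is arbitrary. Appendix A.3 gives the details.

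**Remark 6.** Theorem 5 contains Theorem 7 of Lagier et al. There, $\sigma_k$ decreases strictly to $0$, and $\lambda_k=\lambda(\sigma_k^2)\in(0,1)$ for a weight function $\lambda$ that is $C^1$ on $(0,\infty)$ and tends to $0$ at $0$. In addition to the divergence of the series, they require

$$\frac{\sigma_k^2-\sigma_{k+1}^2}{\sigma_{k+1}^2\lambda_{k+1}^2}\to0\qquad\text{and}\qquad\frac{\log\lambda_k-\log\lambda_{k+1}}{\sigma_{k+1}^2\lambda_{k+1}}\to0. \tag{5}$$

We use neither condition. For instance, $\lambda_k=\lambda_0(k+1)^{-\beta}$ and $\sigma_k^2=\sigma_0^2(k+1)^{-\gamma}$ give $x_k\to x^\dagger$ whenever $0<\beta<\gamma$ and $\beta+\gamma\le1$. The boundary case $\beta+\gamma=1$ violates the second condition in (5).

The argument also recovers the two other convergence theorems of Lagier et al. (their Theorem 9 and Appendix B.4), again without (5) or third derivatives.

**Theorem 7** (Convergence of the variants). *Under the assumptions of Theorem 5, its conclusions also hold for Renoised-GAMMA. If in addition $\sigma_k^2/\lambda_k\to0$ and $\nu_k^2=o(\sigma_k^2\lambda_k)$, the iterates $\tilde x_k$ of Stochastic-GAMMA satisfy $\mathbb E\|\tilde x_k-x^\dagger\|^2\to0$.*

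**Sketch of proof.** Averaging over the injected noise preserves Lemmas 2 and 3. Using a single sample adds at most $d\nu_k^2$ to the mean squared distance to $N$ at step $k$. See Appendix B.

## 5 Conclusion

The convergence of GAMMA follows from a global contraction and a local $O(\sigma_k^2)$ approximation of the objective values. How fast the smoothed minimizers move plays no role. Like the original theorem, ours gives no rate. Tracking the minimizers remains useful for explicit bounds, such as those of Pesme et al. (2025) for denoising.

## Appendix A. Proofs related to the convergence of GAMMA

We write $\mathcal B(0,\rho)$ for the closed ball of radius $\rho$ centered at $0$. The only external result we use is the following theorem of Prékopa (1973): *the convolution of two log-concave probability densities on $\mathbb R^d$ is log-concave.*

### A.1 Preliminary results on $F$ and $F_k$

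**Proof of Lemma 1.** For $0<t<p(0)$, the set $E=\{p\ge t\}$ is convex, contains a ball $\mathcal B(0,\rho)$ with $\rho>0$, and has volume at most $1/t$. If $0\ne x\in E$, then $E$ contains the cone with apex $x$ and base $\mathcal B(0,\rho)\cap x^\perp$. The volume of this cone is a fixed positive multiple of $\|x\|$, so $E$ is bounded.

Hence $p$ tends to $0$ at infinity and, being continuous, is bounded. Since $f$ is bounded from below, the continuous convex function $F$ is coercive, which gives the claims on $S$. ∎

**Proof of Lemma 2.** Prékopa's theorem and (2) give, respectively, the two inequalities

$$0\preceq-\nabla^2\log p_\sigma\preceq\sigma^{-2}\,\mathrm{Id}. \tag{6}$$

Thus $\lambda_k\mathrm{Id}\preceq\nabla^2F_k\preceq(L_f+\lambda_k+\tau/\sigma_k^2)\,\mathrm{Id}$, and $F_k$ is convex. Since $\alpha_k\tau/\sigma_k^2=1-\alpha_k$, the symmetric Jacobian $\mathrm{Id}-\alpha_k\nabla^2F_k$ of $T_k$ has its eigenvalues in

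$$\big[\,\alpha_k(1-L_f-\lambda_k),\ 1-\alpha_k\lambda_k\,\big].$$

The left endpoint tends to $0$ and the right endpoint tends to $1$. For large $k$, the Jacobian therefore has operator norm at most $1-\alpha_k\lambda_k$ at every point. ∎

**Proof of Lemma 3.** Let $K$ be compact. There is a constant $c$ such that

$$|p(x+h)-p(x)-\langle\nabla p(x),h\rangle|\le c\|h\|^2\qquad\text{for all }x\in K,\ h\in\mathbb R^d.$$

For $\|h\|\le1$ this is Taylor's inequality for the $C^2$ function $p$. For $\|h\|>1$ it holds because $p$ is bounded on $\mathbb R^d$ and $\nabla p$ is bounded on $K$.

Taking $h=\sigma\varepsilon$ and averaging gives $|p_\sigma-p|\le cd\sigma^2$ on $K$. Since $\min_Kp>0$,

$$\log p_\sigma=\log p+O(\sigma^2)\qquad\text{uniformly on }K\text{ as }\sigma\to0. \tag{7}$$

This is the first estimate. Next, by convexity,

$$\|\nabla F_k(x)\|=\max_{\|e\|=1}\langle\nabla F_k(x),e\rangle\le\max_{\|e\|=1}F_k(x+e)-F_k(x).$$

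The first estimate, applied on $K+\mathcal B(0,1)$, shows that the right-hand side is $O(1)$ uniformly in $x\in K$. ∎

### A.2 Invariance of the neighborhoods

**Proof of Proposition 4.** Suppose that for infinitely many $k$ there is $a_k\in N$ with $T_k(a_k)\notin N$. Since $N$ is compact, we may restrict to a subsequence of these indices along which $a_k\to a$. By Lemma 3, the gradients $g_k:=\nabla F_k(a_k)$ are bounded. So $T_k(a_k)=a_k-\alpha_kg_k$ also tends to $a$, and $\operatorname{dist}(a,C)\ge r$. We reach a contradiction by showing that $a\in C$.

Choose $b_k\in C$ with $\|a_k-b_k\|\le r$. Because $T_k(a_k)\notin N$,

$$\|a_k-b_k\|^2\le r^2<\|a_k-b_k-\alpha_kg_k\|^2.$$

Using the convexity of $F_k$ and then expanding this square, we get

$$F_k(a_k)-F_k(b_k)\le\langle g_k,a_k-b_k\rangle<\frac{\alpha_k}{2}\|g_k\|^2.$$

Now $\alpha_k\le\sigma_k^2/\tau$, both $a_k$ and $b_k$ lie in $N$, and $F(b_k)=\min F$. Lemma 3 thus provides a constant $c$ such that, for large $k$ in the subsequence,

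$$\big(F(a_k)-\min F\big)+\lambda_k\big(q(a_k)-q(b_k)\big)\le c\,\sigma_k^2. \tag{8}$$

Since $q$ is bounded on $N$, letting $k\to\infty$ in (8) gives $F(a)\le\min F$. Hence $a\in S$, which settles case (a).

In case (b), $b_k=x^\dagger$. Drop the first term of (8), which is nonnegative, divide by $\lambda_k$ and let $k\to\infty$. This gives $q(a)\le q(x^\dagger)$. Since $a\in S$ and $x^\dagger$ is the unique minimizer of $q$ on $S$, we conclude that $a=x^\dagger\in C$. ∎

### A.3 Convergence of the iterates

**Proof of Theorem 5.** Let $C$, $r$ and $N$ be as in Proposition 4. Choose $k_0$ such that the conclusions of Lemma 2 and Proposition 4 hold for all $k\ge k_0$. For such $k$, let $z_k$ be a point of $N$ nearest to $x_k$. Then $T_k(z_k)\in N$, so

$$\operatorname{dist}(x_{k+1},N)\le\|T_k(x_k)-T_k(z_k)\|\le(1-\alpha_k\lambda_k)\operatorname{dist}(x_k,N).$$

Since $\alpha_k\sim\sigma_k^2/\tau$, the series $\sum_k\alpha_k\lambda_k$ diverges, and

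$$\operatorname{dist}(x_n,N)\le\exp\Big(-\sum_{k=k_0}^{n-1}\alpha_k\lambda_k\Big)\operatorname{dist}(x_{k_0},N)\longrightarrow0.$$

Thus $\limsup_n\operatorname{dist}(x_n,C)\le r$ for every $r>0$, that is, $\operatorname{dist}(x_n,C)\to0$.

Taking $C=S$, which is compact, shows that $(x_n)$ is bounded and that its cluster points lie in $S$. When $\sigma_k^2/\lambda_k\to0$, taking $C=\{x^\dagger\}$ shows that $x_n\to x^\dagger$. ∎

## Appendix B. Proof of Theorem 7

### B.1 Convergence of Renoised-GAMMA

Write $V_\sigma:=-\log p_\sigma$. For a sequence $\nu_k\ge0$ with $\nu_k\le\sigma_k$ for large $k$, define

$$G_k(x):=f(x)+\lambda_kq(x)+\tau\,\mathbb E[V_{\sigma_k}(x+\nu_k\varepsilon)],\qquad\widetilde T_k:=\mathrm{Id}-\alpha_k\nabla G_k.$$

By (6), $V_\sigma$ has a bounded Hessian. The expectation is therefore finite and can be differentiated twice under the integral sign. By (1), $\widetilde T_k$ is the map (3) with $\mathrm{MMSE}_{\sigma_k}(x)$ replaced by $\mathbb E[\mathrm{MMSE}_{\sigma_k}(x+\nu_k\varepsilon)]$. Averaging preserves the bounds (6), so Lemma 2 holds for $G_k$ and $\widetilde T_k$.

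To check Lemma 3, let $x$ range over a compact set $K$, let $\sigma$ be small, and put

$$\delta(h):=V_\sigma(x+h)+V_\sigma(x-h)-2V_\sigma(x)\ge0.$$

- If $\|h\|\le1$, then (7) on $K+\mathcal B(0,1)$ and Taylor's inequality for $\log p$ give $\delta(h)\le c(\sigma^2+\|h\|^2)$, with $c$ independent of $x$, $h$ and $\sigma$.
- If $\|h\|>1$, then (6) gives $\delta(h)\le\|h\|^2/\sigma^2\le\|h\|^4/\sigma^2$.

By the symmetry of $\varepsilon$, for $0\le\nu\le\sigma$,

$$0\le\mathbb E[V_\sigma(x+\nu\varepsilon)]-V_\sigma(x)=\tfrac12\mathbb E[\delta(\nu\varepsilon)]\le\tfrac12\big(c(1+d)+\mathbb E\|\varepsilon\|^4\big)\sigma^2.$$

Hence $G_k=F_k+O(\sigma_k^2)=F+\lambda_kq+O(\sigma_k^2)$ on compact sets. The bound $\nabla G_k=O(1)$ follows from convexity as before.

Appendices A.2 and A.3 use $F_k$ only through Lemmas 2 and 3 and the identity $T_k=\mathrm{Id}-\alpha_k\nabla F_k$. So Proposition 4 and Theorem 5 hold for $\widetilde T_k$. The choice $\nu_k=\sigma_k$ is Renoised-GAMMA. ∎

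### B.2 Convergence of Stochastic-GAMMA

The condition $\nu_k^2=o(\sigma_k^2\lambda_k)$ implies $\nu_k\le\sigma_k$ for large $k$, so Appendix B.1 applies. Write

$$\tilde x_{k+1}=\widetilde T_k(\tilde x_k)+\xi_k,\qquad\mathbb E[\xi_k\mid\tilde x_k]=0.$$

By (1) and (6), $\mathrm{MMSE}_\sigma$ is $1$-Lipschitz. A variance is at most the second moment about any point, so

$$\mathbb E\|\xi_k\|^2\le\mathbb E\|\mathrm{MMSE}_{\sigma_k}(\tilde x_k+\nu_k\varepsilon_k)-\mathrm{MMSE}_{\sigma_k}(\tilde x_k)\|^2\le d\nu_k^2.$$

Each $\widetilde T_k$ is Lipschitz, so all the iterates are square integrable.

Let $N$ be the closed ball of radius $r>0$ centered at $x^\dagger$. Set $z_k:=\operatorname{Proj}_N(\tilde x_k)$ and $e_k:=\mathbb E\|\tilde x_k-z_k\|^2$. For large $k$, we have $\widetilde T_k(N)\subset N$ and $d\nu_k^2\le\alpha_k\lambda_kr^2$. Therefore

$$\begin{aligned}
e_{k+1}&\le\mathbb E\|\tilde x_{k+1}-\widetilde T_k(z_k)\|^2\\
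&=\mathbb E\|\widetilde T_k(\tilde x_k)-\widetilde T_k(z_k)\|^2+\mathbb E\|\xi_k\|^2\\
&\le(1-\alpha_k\lambda_k)\,e_k+\alpha_k\lambda_kr^2.
\end{aligned}$$

Equivalently, $e_{k+1}-r^2\le(1-\alpha_k\lambda_k)(e_k-r^2)$, so $\limsup_ke_k\le r^2$. Since $\|\tilde x_k-x^\dagger\|\le\|\tilde x_k-z_k\|+r$, we obtain $\limsup_k\mathbb E\|\tilde x_k-x^\dagger\|^2\le4r^2$. Letting $r\to0$ finishes the proof. ∎
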